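# f-Divergence Policy Optimization Can Follow Any Dynamics in Polynomial Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence arguments for independent policy optimization in cooperative games rest on monotonic improvement of the common return. We show that with continuous actions, monotonic improvement is compatible with arbitrary long-run behavior. For every continuous vector field pointing into a ball, we construct a two-agent cooperative game with a polynomial reward on $[0,1]^2$ in which independent learning tracks that field forever, to any prescribed accuracy. One game works for all smooth $f$-divergences, including the KL divergence of natural policy gradient, all sufficiently small step sizes, and a neighborhood of the uniform initial policy. In particular, the Nash gap can exceed 99% of the reward range at every iteration while the return never decreases. Adding a total variation penalty of any weight $\kappa>0$ removes this failure: in cooperative Markov games with compact action spaces, the policies then converge to a $\kappa/(1-\gamma)$-Nash equilibrium. For matrix games with $m$ actions and fixed accuracy, the penalty reduces the worst-case number of iterations from $e^{\Omega(m)}$ to $O(\log m)$.

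## 1 Introduction

In fully decentralized cooperative multi-agent reinforcement learning (MARL), each agent improves its own policy without seeing what its teammates do. Anonymous (n.d.), which we call the TVPO paper, formulates such methods as $f$-divergence policy optimization. Each agent maximizes its decentralized critic minus a divergence from its previous policy. That paper shows that the iteration can end at a suboptimal equilibrium. It then proposes a total variation penalty, and argues from monotone values to convergent policies.

This leaves two basic questions, especially for the continuous control tasks on which these methods are used. Does an iteration that improves monotonically approach any equilibrium? Does total variation offer something that the KL divergence cannot?

We answer both. Our main result is a **universality theorem** (Theorem 4.7): with a smooth divergence, two agents who share a polynomial reward can track any prescribed inward-pointing vector field for all time. Their Nash gap is nearly maximal whenever they are away from a zero of the field. Prescribing a limit cycle gives a game in which no iterate is anywhere near an equilibrium (Corollary 4.8). The critics are exact, the initial policies can be uniform, and the step sizes can be arbitrarily small.

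The mechanism is that each agent's policy responds to its partner's *past*. We give both agents a coordinate that decreases slowly, so each sees the other as lagging. A reward term proportional to the difference of these coordinates then has opposite signs for the two learners. It acts as a competitive game inside a cooperative one.

Our second result is that **an arbitrarily small total variation term restores convergence** (Theorem 4.9). The worst-case limiting Nash gap of a one-state game is exactly $\kappa$ for a penalty weight $\kappa\in(0,1]$, but it is $1$ for $\kappa=0$. With finitely many actions, the difference becomes a doubly exponential separation in the number of iterations (Theorem 5.1).

## 2 Related Work

**Independent Policy Optimization.** With finitely many actions, every orbit of the replicator equation of a symmetric common-payoff game converges (Losert & Akin, 1983). Convergence results for multiplicative weights and independent natural policy gradient are due to Kleinberg et al. (2009), Palaiopanos et al. (2017) and Fox et al. (2022). The KL rate of Alatur et al. (2024) depends on the smallest probability ever given to best responses. Cen et al. (2022) avoid this quantity by adding an entropy bonus. Their monotone quantity is the regularized return, and their step size is independent of the number of agents, as is ours in Lemma 4.2. ***We study the iteration on the original reward.***

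**Continuous Actions.** Oechssler & Riedel (2001) and Cheung (2016) study replicator and imitative dynamics on continuous strategy spaces. Lyapunov arguments there lead to rest points, at which the actions in the support are equally good. ***We show that every limit point can nevertheless be far from a Nash equilibrium, although every iterate has full support.***

**Non-Convergence.** Gradient descent can spiral forever on a smooth function, whereas analyticity excludes this for bounded orbits under standard descent conditions (Absil et al., 2005). Bolte & Pauwels (2022) make mirror descent fail by designing the mirror map. The chaos found by Palaiopanos et al. (2017) requires large steps, which destroy monotonicity. Andrade et al. (2021) approximate arbitrary dynamics by replicator dynamics in matrix games that need not be cooperative. The closest works are by Anagnostides et al. (2026a;b). They show that follow-the-regularized-leader can take exponential time in potential games and can fail to converge in constrained optimization. ***To our knowledge, neither a persistent Nash gap nor universality was known for monotone multiplicative weights in a cooperative game with polynomial reward.***

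## 3 Preliminaries

**Cooperative Markov Game.** There are $N$ agents, finitely many states, compact metric action spaces $A_i$, and a discount factor $\gamma\in[0,1)$. The common reward $r(s,\boldsymbol a)\in[0,1]$ and the transition probabilities are continuous in the joint action $\boldsymbol a$. A joint policy $\boldsymbol\pi$ is a product of Borel probability measures $\pi^i(\cdot|s)$, with value functions $V^{\boldsymbol\pi}$ and $Q^{\boldsymbol\pi}$. Its Nash gap is
$$\mathrm{Gap}(\boldsymbol\pi)=\max_{i,s}\ \sup_{\mu^i}\ \big[V^{\mu^i,\pi^{-i}}(s)-V^{\boldsymbol\pi}(s)\big].$$
In a *one-state game* we take $\gamma=0$ and write $J(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi}r$.

**Decentralized Critic.** Agent $i$ uses only $Q_i^{\boldsymbol\pi}(s,a_i)=\mathbb E_{\pi^{-i}}Q^{\boldsymbol\pi}(s,a_i,a_{-i})$, which is continuous in $a_i$.

**Smooth Divergences.** Let $f:[0,\infty)\to(-\infty,\infty]$ be convex with $f(1)=0$. If $\mu$ has density $x$ and singular part $\mu^\perp$ relative to $\pi$, then
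$$D_f(\mu\|\pi)=\mathbb E_\pi f(x)+f'(\infty)\,\|\mu^\perp\|.$$
The generator $|x-1|/2$ gives $D_{\rm TV}$.

We call $f$ *smooth* if it is $C^2$ near $1$ and $f''(1)>0$. Examples are the KL, reverse KL, $\chi^2$, squared Hellinger and Jensen–Shannon divergences. We always normalize a smooth $f$ so that $f'(1)=0$ and $f''(1)=1$. The local inverse $g=(f')^{-1}$ then has $g(0)=g'(0)=1$. We fix $x_f\in(0,1/4]$ such that $g'\in[1/2,2]$ on a neighborhood of $[-x_f,x_f]$.

## 4 The Long-Run Behavior of f-Divergence Policy Optimization

We consider the simultaneous update
$$\pi^i_{t+1}(\cdot|s)=\arg\max_\mu\ \mathbb E_\mu Q_i^{\boldsymbol\pi_t}(s,\cdot)-\frac1{\eta_t}D_{f_i}\big(\mu\|\pi_t^i(\cdot|s)\big)-\kappa D_{\rm TV}\big(\mu\|\pi_t^i(\cdot|s)\big),\tag{1}$$
with smooth $f_i$, common step sizes $\eta_t>0$, and $\kappa\ge0$. The total penalty is an $f$-divergence, so (1) belongs to the formulation of the TVPO paper. With the KL divergence and $\kappa=0$, it is independent natural policy gradient.

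### 4.1 Monotonic Improvement

The first lemma extends Lemma 4.1 of the TVPO paper to (1). Let $S_\kappa(x)=\mathrm{sign}(x)\max\{|x|-\kappa/2,0\}$.

**Lemma 4.1.** *Fix an agent and a state, and drop the indices. If $\eta(\max Q-\min Q)\le x_f$, then (1) has a unique solution. Its density relative to the old policy is $g(\eta S_\kappa(Q-\lambda))$ for some $\lambda\in[\min Q,\max Q]$.*

**Lemma 4.2.** *Let $\eta_t\le(1-\gamma)\min_i x_{f_i}$, and put $d_t(s)=\sum_iD_{\rm TV}(\pi^i_{t+1}(\cdot|s)\|\pi^i_t(\cdot|s))$. Then for every state,*
$$V^{\boldsymbol\pi_{t+1}}(s)\ge V^{\boldsymbol\pi_t}(s)+\kappa\,d_t(s).$$

Appendices A.1 and A.2 give the proofs. In particular, small steps improve the value monotonically when $\kappa=0$.

### 4.2 Smooth Divergences Can Follow Any Vector Field

In this subsection $\kappa=0$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A vector field $v$ is *inward* if $\langle v(\zeta),\zeta\rangle<0$ whenever $|\zeta|=1$.

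For the construction, fix $\varepsilon\in(0,1)$, a point $\zeta_0\in\mathbb B$, and an inward polynomial field $v$ that is bounded by $1$ and $1$-Lipschitz on $2\mathbb B$. Let $k>0$ be sufficiently small in terms of $v$ and $\varepsilon$. Put $R=8/\varepsilon$ and $c_0=k^3/R$. Throughout the construction and its proofs, constants in $O(\cdot)$ are absolute.

**The game.** Two agents share an action space $A$. Each action has two continuous features, a *timer* $z\in[0,1]$ and a *pointer* $w\in2\mathbb B$. Primes denote the partner's features. Define
$$\begin{aligned}
\Lambda(w,w')&=\langle w-w',\,v(w)+v(w')\rangle,\\
r_0&=-z^2-z'^2+\tfrac32zz'+k^3\Big[-\tfrac34zz'|w-w'|^2+k(z'^2-z^2)\Lambda(w,w')\Big],\\
r&=r_0+R\,(z-z')^4\,b(w,w').
\end{aligned}\tag{2}$$
Here $b:(2\mathbb B)^2\to[0,1]$ is a symmetric polynomial such that

- $b\ge1-1/R$ if $|w-w'|\le k^{1.2}/2$ and $\min\{|v(w)|,|v(w')|\}\ge3\varepsilon/4$;
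- $b\le1/(100R)$ if $|w-w'|\ge k^{1.2}$ or $\min\{|v(w)|,|v(w')|\}\le\varepsilon/2$.

The two sets are compact, symmetric and disjoint, so $b$ exists by the Weierstrass theorem. The reward $r$ is symmetric in the agents, and
$$-2\le r_0\le r\le R+1,\qquad |r|\le(R+2)(z^2+z'^2).\tag{3}$$
We rescale it to $[0,1]$ at the end.

The first three terms of $r_0$ make both timers decay slowly. In the bracket, the first term holds the pointers together. The second pushes each pointer along $v$, because each agent's current $z^2$ is below the past average of its partner's. The term containing $b$ offers a large reward for jumping to $z=1$ at the partner's current pointer. The pointer moves on before those actions gain appreciable probability.

**The initialization.** Let $\pi_{-1}$ be the following law on features: $w=\zeta_0$, and $z=3c_0/2$ with probability $8/9$, otherwise $z=0$. It serves as a fictitious past. Let $U_0(a)$ be the expectation of $r_0$ when action $a$ is played against $\pi_{-1}$. Given $\theta>0$, fix $T_0=T_0(\theta)\ge k^{-3}$ such that
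$$\theta k^3(k^6T_0c_0^3)^5\ge120.\tag{4}$$

**Condition 4.3.** For some $\theta>0$ and $c_{\min}\in[0,c_0]$, the following hold.

1. The probability measures $\nu^i\propto e^{-T_0U_0}\pi_0^i$ satisfy $\nu^i\{|z-c|\le k^3c,\ |w-u|\le k^3\}\ge\theta c$ for all $c\in[c_{\min},c_0]$ and $|u|\le3/2$.
2. For every $|u|\le3/2$, some action has $z=1$ and $|w-u|\le k^3$.
3. All $\eta_t\le\eta_*$. Here $\eta_*\le1$ is so small that, for both agents, $\eta_*(R+3)\le x_{f_i}$ and $|\log g_i(x)-x|\le \frac{k^6|x|}{5(R+2)}$ whenever $|x|\le\eta_*(R+3)$.

**The state of the learners.** Put
$$T_t=T_0+\sum_{s=0}^{t-1}\eta_s,\qquad h_t=\frac{\eta_t}{T_{t+1}}\le k^3,\qquad \bar\pi^j_t=\frac1{T_t}\Big(T_0\pi_{-1}+\sum_{s=0}^{t-1}\eta_s\pi^j_s\Big).$$
We regard policies as laws on features, and write $\mathbb E^j_t$ and $\bar{\mathbb E}^j_t$ for expectations under $\pi^j_t$ and $\bar\pi^j_t$. For agent $i$ with partner $j$, define
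$$c^i_t=\tfrac34\bar{\mathbb E}^j_tz,\qquad q^i_t=\frac{\bar{\mathbb E}^j_tz^2}{(c^i_t)^2},\qquad \zeta^i_t=\frac{\bar{\mathbb E}^j_t[zw]}{\bar{\mathbb E}^j_tz},\qquad u^i_t=\zeta^i_t+kv(\zeta^i_t).$$
At $t=0$, the first three equal $c_0$, $2$ and $\zeta_0$. We propagate two statements, each for both agents:
$$|\log(c^1_t/c^2_t)|\le k^{2.4},\quad|\zeta^1_t-\zeta^2_t|\le k^{1.2},\quad|q^i_t-2|\le k^2,\quad|\zeta^i_t|\le1,\tag{I$_t$}$$
$$\pi^i_t\big\{|z/c^i_t-1|\le k^{2.8},\ |w-u^i_t|\le k^{1.4}\big\}\ge1-k^3(c^i_t)^4.\tag{C$_t$}$$
Call $t$ *admissible* if $c_0(T_0/T_t)^{1/3}\ge c_{\min}$. When $c_{\min}=0$, every $t$ is admissible.

**Lemma 4.4.** *Under Condition 4.3, (I$_t$) and (C$_t$) imply (I$_{t+1}$), together with*
$$(T_t/T_{t+1})^{1/3}\le c^i_{t+1}/c^i_t\le1,\qquad \zeta^i_{t+1}-\zeta^i_t=\tfrac34kh_t\big(v(\zeta^i_t)+O(k^{0.2})\big).\tag{5}$$

**Lemma 4.5.** *Under Condition 4.3, let $t$ be admissible. If (I$_s$) holds for $s\le t$ and (C$_s$) holds for $s<t$, then (C$_t$) holds.*

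These lemmas are proved in Appendices A.3 and A.4. Together they give the following proposition (Appendix A.5).

**Proposition 4.6.** *Under Condition 4.3, (I$_t$), (C$_t$) and (5) hold for every admissible $t$. If also $|v(\zeta^1_t)|\ge\varepsilon$, then $\mathrm{Gap}(\boldsymbol\pi_t)\ge1-\varepsilon$ for the rescaled reward $(r+2)/(R+3)$.*

Condition 4.3 can be met with scalar actions, polynomial features and uniform initial policies. This yields the main theorem.

**Theorem 4.7.** *Let $v$ be any continuous inward field on $\mathbb B$, let $\zeta_0\in\mathbb B$, and let $\varepsilon\in(0,1)$. There are a symmetric polynomial reward $r:[0,1]^2\to[0,1]$, a polynomial map $w:[0,1]\to\mathbb R^d$, and constants $\alpha\in(0,\varepsilon]$ and $T>0$ with the following property.*

*For any smooth $f_1,f_2$ there is $\bar\eta>0$ such that the following holds. Run (1) with $\kappa=0$, any step sizes $\eta_t\le\bar\eta$, and any initial densities with values in $[1/2,2]$. Put $\tau_t=\alpha\eta_t/(T+\sum_{s\le t}\eta_s)$. Then there are $\zeta_1,\zeta_2,\ldots\in\mathbb B$ such that for all $t\ge0$:*

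1. *$J(\boldsymbol\pi_{t+1})\ge J(\boldsymbol\pi_t)$;*
2. *$\mathbb E_{a\sim\pi^i_t}|w(a)-\zeta_t|\le\varepsilon$ for both agents;*
3. *$|\zeta_{t+1}-\zeta_t-\tau_tv(\zeta_t)|\le\varepsilon\tau_t$;*
4. *$\mathrm{Gap}(\boldsymbol\pi_t)\ge1-\varepsilon$ whenever $|v(\zeta_t)|\ge\varepsilon$.*

The proof is in Appendix A.6. If $\sum\eta_t=\infty$, then $\sum\tau_t=\infty$ by the Abel–Dini theorem. The learners then execute an Euler scheme for $\dot\zeta=v(\zeta)$, with velocity error at most $\varepsilon$, over an infinite horizon. Choosing a limit cycle gives the next result (Appendix A.7).

**Corollary 4.8.** *For every $\varepsilon>0$ there is a symmetric polynomial reward on $[0,1]^2$, with values in $[0,1]$, for which every run as in Theorem 4.7 improves monotonically and has*
$$\mathrm{Gap}(\boldsymbol\pi_t)\ge1-\varepsilon\quad\text{for all }t\ge0.$$
*Every weak limit point has gap at least $1-\varepsilon$. If $\sum\eta_t=\infty$, neither agent's policy converges weakly.*

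### 4.3 Total Variation Restores Convergence

The counterexample moves an infinite distance while gaining a finite amount of value. By Lemma 4.2, this is impossible when $\kappa>0$. This is the finite-length argument behind Ekeland's variational principle (Ekeland, 1974). The smooth part of the penalty secures monotonicity, so $\kappa$ may be as small as we wish.

**Theorem 4.9.** *Consider any cooperative Markov game as in Section 3. Let $\kappa>0$, $\eta_t\le(1-\gamma)\min_ix_{f_i}$ and $\sum\eta_t=\infty$, and let the initial policies have full support. Then (1) improves monotonically, and $\sum_td_t(s)\le1/(\kappa(1-\gamma))$ at every state. The policies converge in total variation to a limit $\boldsymbol\pi_\infty$ with*
$$\mathrm{Gap}(\boldsymbol\pi_\infty)\le\frac{\kappa}{1-\gamma}.$$

The proof is in Appendix A.8.

**Remark.** Fix a smooth $f$. Let $G(\kappa)$ be the supremum of $\liminf_t\mathrm{Gap}(\boldsymbol\pi_t)$ over one-state games on $[0,1]^2$ and constant steps $\eta\le x_f$, starting from uniform policies. For the reward $\kappa a_1^n$, neither agent moves and the gap is $\kappa n/(n+1)$. Together with Corollary 4.8 and Theorem 4.9, this gives
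$$G(\kappa)=\kappa\quad(0<\kappa\le1),\qquad G(0)=1.$$
The analysis of TVPO uses total variation alone, with a coefficient comparable to the range of the critic. Its fixed-point equation therefore permits advantages of that size. Its continuous-action variant uses the unsquared Hellinger distance, which dominates total variation and is not covered by Corollary 4.8. The squared Hellinger distance is covered.

## 5 Consequences for Matrix Games

The timer needs only a geometric grid of values, so the construction also applies to finite games.

**Theorem 5.1.** *Consider matrix games with rewards in $[0,1]$, at most $m$ actions per agent, and uniform initial policies.*

1. *For every $\varepsilon\in(0,1)$ there is $\beta>0$ such that, for all large $m$, some symmetric two-agent game has the following property. With $\kappa=0$, any smooth $f_1,f_2$, and any steps $\eta_t\le\bar\eta(f_1,f_2,\varepsilon)$, we have $\mathrm{Gap}(\boldsymbol\pi_t)\ge1-\varepsilon$ for all $t\le e^{\beta m}$.*
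2. *In every such game, with any number of agents, $\kappa\in(0,1]$ and a constant step $\eta\le\min_ix_{f_i}$, we have $\mathrm{Gap}(\boldsymbol\pi_t)\le2\kappa$ for some*
$$t\le(25/\kappa)^{4/\kappa^2}\,\frac{\log m+16/\kappa}{\eta}.$$

Appendix A.9 contains the proof. An exponential lower bound for multiplicative weights is due to Anagnostides et al. (2026a). The point of part 1 is that the gap stays nearly maximal as $m$ grows, for all smooth $f$-divergences in the same game.

## 6 Conclusion and Limitations

With continuous actions, a common reward and monotonic improvement do not make independent policy optimization approach an equilibrium, even for polynomial rewards. A small total variation term does, up to an error proportional to its weight.

Our games are worst-case constructions of high degree, and we make no claim about generic rewards. The results concern the iterates of (1) with exact critics, common step sizes and unrestricted policies. They do not address time averages or parametric policy classes. The bound in Theorem 5.1(2) is exponential in $1/\kappa^2$, and we do not know the optimal dependence on $\kappa$.

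## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. Preprint, 2026a.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026b.

G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. f-Divergence policy optimization in fully decentralized cooperative MARL. Manuscript, n.d.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

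S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

M.-W. Cheung. Imitative dynamics for games with continuous strategy space. *Games and Economic Behavior*, 2016.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.

R. Fox, S. McAleer, W. Overman, and I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022.

R. Kleinberg, G. Piliouras, and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

V. Losert and E. Akin. Dynamics of games and genes: Discrete versus continuous time. *Journal of Mathematical Biology*, 1983.

J. Oechssler and F. Riedel. Evolutionary dynamics on infinite strategy spaces. *Economic Theory*, 2001.

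G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*, 2017.

# Appendices

## A Proofs

### A.1 Proof of Lemma 4.1

*Proof.* Let $\rho=g(\eta S_\kappa(Q-\lambda))$. Its mean under the old policy $\pi$ is at least $1$ at $\lambda=\min Q$ and at most $1$ at $\lambda=\max Q$. Choose $\lambda$ so that the mean is $1$.

Put $F(x)=f(x)/\eta+\kappa|x-1|/2$. For a policy with density $x$ and singular part $\mu^\perp$, the objective equals
$$\lambda+\mathbb E_\pi\big[(Q-\lambda)x-F(x)\big]+\int\big(Q-\lambda-F'(\infty)\big)\,d\mu^\perp.$$
At every action, $Q-\lambda\in\partial F(\rho)$ and $F$ is strictly convex near $\rho$. Hence $x=\rho$ uniquely maximizes the first integrand, and the second integrand is negative. □

### A.2 Proof of Lemma 4.2

*Proof.* Fix $s$ and $t$, and take expectations under $\boldsymbol\pi_t(\cdot|s)$. Write $Q=Q^{\boldsymbol\pi_t}(s,\cdot)\in[0,H]$, where $H=1/(1-\gamma)$. Let $1+\xi_i$ be the density from Lemma 4.1. Put $\chi_i=\mathbb E\xi_i^2$ and $\chi=\sum_i\chi_i$.

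We have $\mathbb E\xi_i=0$ and $|\xi_i|\le2\eta|S_\kappa(Q_i-\lambda_i)|$. Therefore
$$\mathbb E[\xi_iQ_i]=\mathbb E\Big[|\xi_i|\big(\tfrac\kappa2+|S_\kappa(Q_i-\lambda_i)|\big)\Big]\ge\frac\kappa2\mathbb E|\xi_i|+\frac{\chi_i}{2\eta}.$$
Cauchy–Schwarz now gives $\chi_i\le4\eta^2\mathrm{Var}\,Q_i$. The centered $Q_i$ are projections of $Q$ onto mutually orthogonal subspaces, so $\sum_i\mathrm{Var}\,Q_i\le\mathrm{Var}\,Q\le H^2/4$. Thus $\chi\le\eta^2H^2\le1$.

The variable $Z=\prod_i(1+\xi_i)-1-\sum_i\xi_i$ has mean zero. By independence,
$$\mathbb EZ^2=\prod_i(1+\chi_i)-1-\chi\le e^\chi-1-\chi\le\chi^2.$$
So $|\mathbb E[ZQ]|\le H\chi/2$, and
$$\mathbb E_{\boldsymbol\pi_{t+1}}Q-V^{\boldsymbol\pi_t}(s)\ge\kappa d_t(s)+\frac\chi2\Big(\frac1\eta-H\Big)\ge\kappa d_t(s).$$
This holds at every state. Iterating the monotone Bellman operator of $\boldsymbol\pi_{t+1}$ proves the lemma. □

### A.3 Proof of Lemma 4.4

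*Proof.* We drop the index $t$ and mark time $t+1$ by $+$. Since $z\le1$ and $|w|\le2$, statement (C$_t$) gives
$$\mathbb E^jz^n=(c^j)^n\big(1+O(k^{2.8})\big)\quad(n=1,2,4),\qquad\mathbb E^j[z(w-u^j)]=O(k^{1.4}c^j).\tag{6}$$
We use $\bar\pi^j_+=(1-h)\bar\pi^j+h\pi^j$ and $h\le k^3$. First,
$$\frac{c^i_+}{c^i}=1-h+\frac34h\frac{c^j}{c^i}+O(hk^{2.8})=1-\frac h4+O(hk^{2.4}).\tag{7}$$
Since $T_t/T_{t+1}=1-h$ and $(1-h)^{1/3}\le1-h/3$, the first part of (5) follows.

Next, the definitions give the exact identities
$$q^i_+(c^i_+)^2=(1-h)q^i(c^i)^2+h\,\mathbb E^jz^2,\qquad c^i_+(\zeta^i_+-\zeta^i)=\tfrac34h\,\mathbb E^j[z(w-\zeta^i)].$$
By (6), (7) and (I$_t$), the second becomes
$$\zeta^i_+-\zeta^i=\tfrac34h\big(\zeta^j-\zeta^i+kv(\zeta^i)+O(k^{1.4})\big).\tag{8}$$
As $|\zeta^j-\zeta^i|\le k^{1.2}$, this proves the second part of (5).

Write $\ell=\log(c^1/c^2)$. From (7), the identity for $q^i_+$, and (8), we get
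$$\begin{aligned}
\ell_+&=(1-\tfrac32h)\,\ell+O(hk^{2.8}),\\
q^i_+-2&=(1-\tfrac12h)(q^i-2)+O(hk^{2.4}),\\
\zeta^1_+-\zeta^2_+&=(1-\tfrac32h)(\zeta^1-\zeta^2)+O(hk^{1.4}).
\end{aligned}$$
In each line the error carries a higher power of $k$ than the corresponding bound in (I$_t$). These three bounds therefore persist for small $k$.

Finally, there is $\iota>0$, depending only on $v$, such that $\langle v(\zeta),\zeta\rangle\le-\iota$ for $1-\iota\le|\zeta|\le1$. For small $k$, the step (5) does not increase $|\zeta^i|$ in this shell. Its length is also at most $k\le\iota$. Hence $|\zeta^i_+|\le1$. □

### A.4 Proof of Lemma 4.5

*Proof.* By Lemma 4.4 and its proof, (5) and (6) hold at all times before $t$. Fix agent $i$ with partner $j$. Abbreviate $c=c^i_t$, $q=q_t^i$, $\zeta=\zeta^i_t$, $u=u^i_t$ and $\bar{\mathbb E}=\bar{\mathbb E}^j_t$. Put
$$y=z/c,\qquad y'=z'/c,\qquad D=(y-1)^2+k^3|w-u|^2.$$
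By (5), $T_tc^3\ge T_0c_0^3$ and $c_{\min}\le c\le c_0$. Below, "const" denotes quantities that do not depend on agent $i$'s action. We show that the log-density of $\pi^i_t$ is approximately $-T_tc^2D$ plus a constant.

**Step 1: the partner's past pointers are close to $\zeta$.** We claim that
$$\bar{\mathbb E}\big[(1+y'^2)|w'-\zeta|^2\big]=O(k^2).\tag{9}$$
For $0\le s\le t$ let $L_s=T_t/T_s$. By (5) and (I$_s$),
$$c^j_s\le2cL_s^{1/3},\qquad|\zeta^i_s-\zeta|\le k\sum_{n=s}^{t-1}h_n\le k\log L_s.$$
Let $s<t$. On the event in (C$_s$) we have $y'^2=O(L_s^{2/3})$ and $|w'-\zeta|\le k(3+\log L_s)$. Off that event the integrand of (9) is at most $32/c^2$, which contributes $O(k^3L_s^{2/3})$. Its expectation under $\pi^j_s$ is therefore $O(k^2L_s^{3/4})$. Under $\pi_{-1}$ it is likewise $O(k^2L_0^{3/4})$.

Since $T_{s+1}\le2T_s$, comparison with $\int x^{-3/4}dx$ gives $T_0L_0^{3/4}+\sum_{s<t}\eta_sL_s^{3/4}=O(T_t)$. This proves (9).

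**Step 2: the average of $r_0$.** Let $U=\bar{\mathbb E}r_0$, a function of agent $i$'s action. Since $\frac34\bar{\mathbb E}y'=1$,
$$U/c^2=\text{const}-(y-1)^2+k^3\Psi(y,w),$$
where
$$\Psi(y,w)=-\tfrac34y\,\bar{\mathbb E}\big[y'|w-w'|^2\big]+k\,\bar{\mathbb E}\big[(y'^2-y^2)\Lambda(w,w')\big].$$
We have $|\Psi(y,w)-\Psi(1,w)|\le16|y-1|+8k|y^2-1|$. After multiplication by $k^3$, this is at most $(y-1)^2/8+O(k^6)$.

By the definition of $\zeta$, we have $\frac34\bar{\mathbb E}[y'|w-w'|^2]=|w-\zeta|^2+\text{const}$. Since $v$ is $1$-Lipschitz,
$$|\Lambda(w,w')-2\langle w-w',v(\zeta)\rangle|\le2|w-\zeta|^2+2|w'-\zeta|^2.$$
Using (9), and then $|q-2|\le k^2$ and $u=\zeta+kv(\zeta)$, we obtain
$$\begin{aligned}
\Psi(1,w)&=\text{const}-|w-\zeta|^2+2k(q-1)\langle w-\zeta,v(\zeta)\rangle+O(k|w-\zeta|^2+k^3)\\
&=\text{const}-|w-u|^2+O(k|w-u|^2+k^3).
\end{aligned}$$
Thus
$$U/c^2=\text{const}-D+e_1,\qquad|e_1|\le D/8+O(k^6).\tag{10}$$

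**Step 3: no action collects the large reward for long.** We claim that for every $w\in2\mathbb B$,
$$\frac1{T_t}\sum_{s=0}^{t-1}\eta_s\,\mathbb E^j_s\,b(w,w')\le\frac1{32R}.\tag{11}$$
This is immediate if $|v(w)|\le\varepsilon/2$, so assume otherwise. Call $s$ *near* if $|u^j_s-w|\le2k^{1.2}$. At all other times, (C$_s$) gives $\mathbb E^j_sb\le1/(100R)+k^3$.

Divide the times $s<t$ into blocks, where block $n\ge0$ consists of those with $T_{s+1}\in(2^{-n-1}T_t,2^{-n}T_t]$. In each block $\sum h_s\le2$. By (5),
$$u^j_{s+1}-u^j_s=\tfrac34kh_s\big(v(u^j_s)+O(k^{0.2})\big).$$
If a block contains a near time, it follows that $v(u^j_s)=v(w)+O(k)$ throughout the block. The component of $u^j_s$ in the direction of $v(w)$ then grows by at least $kh_s\varepsilon/4$ at each step of the block. Between the first and last near times it grows by at most $4k^{1.2}$. So the near times of a block have $\sum h_s\le16k^{0.2}/\varepsilon+k^3$.

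In block $n$ we have $\eta_s\le2^{-n}T_th_s$. Summing over blocks, the left side of (11) is at most $1/(100R)+32k^{0.2}/\varepsilon+3k^3$. This proves (11) for small $k$.

Now define
$$e_2=\frac{1}{T_tc^2}\sum_{s=0}^{t-1}\eta_s\,\mathbb E^j_s\big[R(z-z')^4b(w,w')\big].$$
We have $(z-z')^4\le z^4+z'^4$, and (6) gives $\mathbb E^j_sz'^4\le4c_0^2\,\mathbb E^j_sz'^2$. With (11) and $q\le3$, this yields
$$0\le e_2\le\frac{z^4}{32c^2}+12Rc_0^2.$$
If $y\le2$, then $z^4/c^2\le16c_0^2$. If $y>2$, then $z^4/c^2\le y^2\le4(y-1)^2$. In both cases
$$0\le e_2\le D/8+O(k^6).\tag{12}$$

**Step 4: the choice of $f$ has little effect.** Let $Q_s$ and $\lambda_s$ be agent $i$'s critic and multiplier at time $s$. Write $g_i(x)-1=x\psi(x)$ with $\psi\in[1/2,2]$. The normalization in Lemma 4.1 says that $\lambda_s$ is a $\psi$-weighted mean of $Q_s$ under $\pi^i_s$. Hence $|\lambda_s|\le4\,\mathbb E^i_s|Q_s|$, and (3) gives
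$$|Q_s-\lambda_s|\le5(R+2)\big(z^2+\mathbb E^1_sz^2+\mathbb E^2_sz^2\big).$$
By Condition 4.3(3) and (I$_t$),
$$\sum_{s=0}^{t-1}\big|\log g_i(\eta_s(Q_s-\lambda_s))-\eta_s(Q_s-\lambda_s)\big|\le k^6T_tc^2(y^2+7)\le T_tc^2\big(D/8+O(k^6)\big).\tag{13}$$

**Step 5: concentration.** By Lemma 4.1,
$$\log\frac{d\pi^i_t}{d\nu^i}=\text{const}+T_0U_0+\sum_{s=0}^{t-1}\log g_i(\eta_s(Q_s-\lambda_s)).$$
Moreover $T_0U_0+\sum_{s<t}\eta_sQ_s=T_tU+T_tc^2e_2$. Combining (10), (12) and (13) gives
$$\frac{d\pi^i_t}{d\nu^i}\propto\exp\big(T_tc^2(-D+e)\big),\qquad|e|\le D/2+O(k^6).$$
On the set in Condition 4.3(1), which has $\nu^i$-measure at least $\theta c$, we have $D\le2k^6$. Outside the event in (C$_t$), we have $D\ge k^{5.8}$. For small $k$, the probability of being outside that event is therefore at most
$$\frac{\exp(-k^6T_tc^2)}{\theta c}\le\frac{\exp(-k^6T_0c_0^3/c)}{\theta c}\le\frac{120\,c^4}{\theta(k^6T_0c_0^3)^5}\le k^3c^4.$$
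Here we used $e^{-x}\le120/x^5$ and (4). □

### A.5 Proof of Proposition 4.6

*Proof.* Statement (I$_0$) holds by construction. The first claim follows by applying Lemmas 4.5 and 4.4 alternately.

Suppose $|v(\zeta^1_t)|\ge\varepsilon$. Let agent $i$ deviate to an action with $z=1$ and $|w-u^j_t|\le k^3$. On the partner's event in (C$_t$), we have $z'\le2c_0$ and $|w-w'|\le k^{1.2}/2$. Both pointers are within $O(k)$ of $\zeta^1_t$, so $b\ge1-1/R$ there. For small $k$, the deviation earns at least
$$-2+(1-k^3)(1-2c_0)^4(R-1)\ge R-4.$$
By (3) and (6), the current return is at most $4(R+2)c_0^2\le1$. After rescaling, the gap is at least $(R-5)/(R+3)\ge1-\varepsilon$. □

### A.6 Proof of Theorem 4.7

*Proof.* **Reduction to polynomial fields.** Choose an inward polynomial field $\tilde v$ within $\varepsilon/2$ of $v$ on $\mathbb B$. Let $M\ge1$ bound its norm and Lipschitz constant on $2\mathbb B$. The theorem for $\tilde v/M$ with accuracy $\varepsilon/(2M)$ implies the theorem for $v$, after dividing $\alpha$ by $M$. So we may assume that $v$ is as in the construction.

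**Polynomial features.** By the Weierstrass theorem, there is a polynomial curve $\tilde w:[0,1]\to2\mathbb B$ that passes within $k^3/4$ of every point of $\frac32\mathbb B$. Let
$$\tilde z(x)=\cos^2\big(n\arccos(2x-1)\big),$$
the square of a Chebyshev polynomial. It takes every value in $[0,1]$ on each subinterval of length $\pi/(2n)$. Take $n$ large. Then for all $c\in[0,1]$ and $|u|\le3/2$, some $x$ has $\tilde z(x)=c$ and $|\tilde w(x)-u|\le k^3/2$.

Let $K\ge1$ be a Lipschitz constant for $\tilde z$ and $\tilde w$. The set $\{|\tilde z-c|\le k^3c,\ |\tilde w-u|\le k^3\}$ then has Lebesgue measure at least $\theta_0c$, where $\theta_0=k^3/(2K)$. Put $\theta=\theta_0/16$, $c_{\min}=0$ and $T_0=T_0(\theta)$.

**Uniform initialization.** Let $p$ be the probability density on $[0,1]$ proportional to $e^{T_0U_0}$, computed with the features $(\tilde z,\tilde w)$. Its inverse distribution function is a smooth increasing diffeomorphism. Approximate its derivative uniformly by a positive polynomial, integrate, and normalize. This gives a polynomial diffeomorphism $\phi$ of $[0,1]$ that maps Lebesgue measure to a measure with density between $p/2$ and $2p$.

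Use the features $z=\tilde z\circ\phi$ and $w=\tilde w\circ\phi$. If $\pi^i_0$ has density in $[1/2,2]$, its image under $\phi$ has density between $p/4$ and $4p$. The image of $\nu^i$ therefore has density at least $1/16$. This proves parts 1 and 2 of Condition 4.3. Part 3 holds for small $\eta_*$ because $\log g_i(x)=x+o(x)$. Only $\eta_*$ depends on the $f_i$.

**Conclusion.** The reward $(r+2)/(R+3)$ is a symmetric polynomial with values in $[0,1]$. It produces the same iterates as $r$ when the steps are multiplied by $R+3$. Take
$$\bar\eta=(R+3)\eta_*,\qquad T=(R+3)T_0,\qquad\alpha=\tfrac34k,\qquad\zeta_t=\zeta^1_t.$$
Claim 1 is Lemma 4.2. Statements (I$_t$) and (C$_t$) give $\mathbb E^i_t|w-\zeta_t|=O(k)$, which proves claim 2. Claim 3 is (5), and claim 4 is Proposition 4.6. □

### A.7 Proof of Corollary 4.8

*Proof.* We may assume $\varepsilon\le0.01$. Apply Theorem 4.7 with $d=2$, $|\zeta_0|=1/2$ and
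$$v(\zeta)=\zeta^\perp+(\tfrac14-|\zeta|^2)\zeta,$$
where $\zeta^\perp$ is $\zeta$ rotated by a right angle. Each step of $\zeta_t$ has length at most $2\tau_t\le0.02$. For $1/4\le|\zeta|\le1/3$, the radial component of $v$ exceeds $0.04$, so $|\zeta_t|$ does not decrease there. Hence $|v(\zeta_t)|\ge|\zeta_t|\ge1/4$ for all $t$, and claim 4 applies at every iteration. The gap is weakly continuous, because the reward is continuous on a compact set, so the bound passes to limit points.

The tangential component of each step is at least $\tau_t/5$. If $\sum\eta_t=\infty$, then $\zeta_t$ winds around the origin infinitely often. By claim 2, $\mathbb E^i_tw$ does not converge, so $\pi^i_t$ does not converge weakly. □

### A.8 Proof of Theorem 4.9

*Proof.* Summing Lemma 4.2 over $t$ gives the bound on $\sum_td_t(s)$. The policies are therefore Cauchy in total variation. Their values and critics converge uniformly to those of the limit.

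Fix $i$ and $s$. Write $Q_t=Q_i^{\boldsymbol\pi_t}(s,\cdot)$, $V_t=V^{\boldsymbol\pi_t}(s)$ and $d_t=d_t(s)$, and let $\rho_t$ be the density from Lemma 4.1. Since $|\rho_t-1|\ge\eta_t|S_\kappa(Q_t-\lambda_t)|/2$,
$$\lambda_t-V_t\le\frac\kappa2+\mathbb E_{\pi^i_t}|S_\kappa(Q_t-\lambda_t)|\le\frac\kappa2+\frac{4d_t}{\eta_t}.$$
We also have $S_\kappa(x)\ge x-\kappa/2$ and $(\log g_i)'\in[1/3,4]$. It follows that every action with $Q_t(a)-V_t\ge\kappa$ satisfies
$$\log\rho_t(a)\ge\frac{\eta_t}3\big(Q_t(a)-V_t-\kappa\big)-16d_t.\tag{14}$$

Suppose that some action has advantage greater than $\kappa$ under $\boldsymbol\pi_\infty$. Then there are a nonempty open set $O$, a number $\iota>0$ and a time $t_0$ such that $Q_t-V_t\ge\kappa+\iota$ on $O$ for all $t\ge t_0$. This set has positive probability at time $t_0$, because every $\rho_t\ge1/2$. Since $\sum\eta_t=\infty$ and $\sum d_t<\infty$, (14) makes its probability tend to infinity, a contradiction.

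All limiting advantages are thus at most $\kappa$. The performance difference identity, applied to the decision problem of one deviating agent, bounds the gap by $\kappa/(1-\gamma)$. □

### A.9 Proof of Theorem 5.1

*Proof of part 1.* Use the field of Appendix A.7, with the field and the accuracy rescaled as in Appendix A.6. Let $\mathcal N$ be a finite $k^3$-net of $\frac32\mathbb B$. For $n\ge1$, take the feature points $(z_l,w)$ with $z_l=(1-k^3)^l$, $0\le l\le n$ and $w\in\mathcal N$.

Give $(z_l,w)$ the weight $\lceil nz_l\rceil$. The total weight is at most $3|\mathcal N|n/k^3$. For every $c\in[z_n,1]$, some level lies in $[(1-k^3)c,c]$. Hence the normalized weights satisfy the inequality of Condition 4.3(1), with $c_{\min}=z_n$ and constant $\theta_0=k^3/(6|\mathcal N|)$.

Put $\theta=\theta_0/2$ and $T_0=T_0(\theta)$, neither of which depends on $n$. For each feature point, create
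$$\lceil nz_l\rceil\cdot\big\lceil e^{T_0(U_0+2)}\big\rceil$$
identical actions. Since $U_0\ge-2$, the second rounding multiplies each weight by a factor in $[1,2]$. For large $n$, the uniform policies therefore satisfy Condition 4.3(1). The level $l=0$ gives Condition 4.3(2).

There are at most $K'n$ actions, where $K'$ depends only on $\varepsilon$. Take $n=\lfloor m/K'\rfloor$. By Proposition 4.6 and the argument of Appendix A.7, the gap is at least $1-\varepsilon$ at all admissible times. Since $T_t\le T_0(1+t)$, these include all $t\le c_0^3(1-k^3)^{-3n}-1$, which is exponential in $m$.

*Proof of part 2.* Here $\sum_td_t\le1/\kappa$, and each advantage changes by at most $2d_t$ at step $t$. Divide time into phases on which $\lfloor(4/\kappa)\sum_{s<t}d_s\rfloor$ is constant. There are at most $4/\kappa^2+1$ phases, and each advantage varies by less than $\kappa/2$ within a phase.

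Suppose that a phase $[t_0,t_1)$ begins with gap greater than $2\kappa$. Then some action has advantage at least $3\kappa/2$ throughout the phase. Its log-probability at $t_0$ is at least $-\log m-4\eta t_0$, and it can never exceed $0$. Summing (14) over the phase gives
$$\frac{(t_1-t_0)\eta\kappa}{6}\le\log m+4\eta t_0+\frac{16}{\kappa}.$$
With $X=(\log m+16/\kappa)/(4\eta)$, this implies $t_1+X\le(25/\kappa)(t_0+X)$. In particular, such a phase is finite.

The last phase is infinite, so some phase begins with gap at most $2\kappa$. At most $4/\kappa^2$ phases precede the first such phase. It therefore begins by time $(25/\kappa)^{4/\kappa^2}X$. □
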